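# A LOWER BOUND FOR MIXTURES OF DIRICHLET PRIORS UNDER RIGHT CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of Dirichlet priors with precision $M$, centered on a parametric family, is meant to compromise between the Kaplan–Meier estimator and a parametric estimator. We study it for $n$ right-censored observations with a finite end of follow-up. The family is assumed to be regular, to contain a scale or similar parameter, and to be correctly specified. Uniformly in $M$, and up to terms of order $n^{-1/2}$, the distance from the posterior to the truth has exact order $\min(M/n,n/M)$. The posterior is therefore less accurate than both estimators when $n^{1/2}\ll M\ll n^{3/2}$, and it is inconsistent when $M$ is proportional to $n$. For the exponential family, and for other families under a uniqueness condition, no data-dependent $M$ makes the posterior mean asymptotically dominate the Kaplan–Meier estimator under quadratic loss on a sufficiently fine grid. Finally, among smooth mixtures of beta processes over a compact parameter set, we identify the priors that are free of the bias.

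*Key words and phrases.* Mixture of Dirichlet processes, right censoring, posterior inconsistency, shrinkage, beta process.

## 1. Introduction and summary.

An analyst with censored lifetimes often has a parametric model that is plausible but not certain. Ignoring the model can cost much efficiency [Miller (1983)], while relying on it risks inconsistency. For this situation Doss (1994) proposed a mixture of Dirichlets in the sense of Antoniak (1974),

$$F\sim\int \mathcal D_{MH_\theta}\,\nu(d\theta),\tag{1.1}$$

and gave a convergent algorithm for simulating from the posterior. Here $\{H_\theta\}$ is the parametric family and $M$ is the precision, which he writes as $\alpha(R)$. Small $M$ gives essentially the Kaplan–Meier estimator, and $M\to\infty$ gives the parametric Bayes estimator. Intermediate values are meant to express partial confidence in the model. His example has $n=211$, an exponential family, and $M=1$, $100$ and $2500$.

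For complete data without ties this reading of $M$ is correct. By Theorem 1 of Doss (1994), the posterior mean is then a weighted average of the parametric Bayes estimator and the empirical distribution function, with weight $M/(M+n)$ on the former. If the model is true, the error is $O_P(n^{-1/2})$ whatever $M$ may be.

For right-censored data, the large-sample results known to us hold the prior fixed. Kim and Lee (2001, 2004) proved consistency and a Bernstein–von Mises theorem for classes of priors that include the Dirichlet. Kim (2003) proved consistency for mixtures of Dirichlets. With $M$ fixed, however, the prior has no first-order effect, so these results cannot tell us whether the intended compromise is achieved. For that one needs a result that is uniform in $M$.

We obtain such a result, under the conditions of Section 2.1 and *with the parametric model true*. Theorem 1 shows that the distance from the posterior to the true distribution has exact order

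$$\frac{Mn}{(M+n)^2}\asymp\min\Big(\frac Mn,\frac nM\Big),\tag{1.2}$$

up to terms of order $n^{-1/2}$. This holds for every censoring distribution with a finite end of follow-up, and it covers the exponential, Weibull, gamma and lognormal families. As $M$ increases, the posterior passes from one root-$n$ consistent answer to another by way of inconsistent ones. The reason is that under (1.1) a death contributes fully to the likelihood for $\theta$, while a censored observation contributes only in part.

One might hope to choose $M$ from the data, as in Stein estimation. Theorem 2 shows that this cannot give a uniform improvement. Consider quadratic loss on a sufficiently fine grid of at least $3p+1$ points, where $p=\dim\theta$. A rule that gains $\Gamma$ in asymptotic risk over the Kaplan–Meier estimator at the model must lose at least a constant times $\Gamma^{4p+4}$ at some contiguous alternative. This theorem needs one further condition, which we verify for the exponential family and every censoring distribution considered.

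Theorem 3 identifies the feature of the prior that is responsible. Among smooth mixtures of beta processes over a compact parameter set, the bias disappears for all censoring distributions and parameter values exactly when the product of the concentration function and the hazard is free of $\theta$. For a suitable prior of this kind, a data-dependent $M$ does dominate the Kaplan–Meier estimator under Mahalanobis loss.

Two earlier kinds of inconsistency are related to ours. In Doss (1985) and Diaconis and Freedman (1986), the posterior of a location parameter is inconsistent at a distribution outside the centering family. In Linero (2026), a prior on $M$ drives it to order $n$ or beyond, and the posterior is pulled toward a fixed center that is wrong. In the present paper the centering family is right, and it is $F$ itself that is estimated inconsistently.

Section 2 gives expansions of the posterior. Section 3 proves (1.2) and treats the exponential family. Section 4 deals with data-dependent precisions, and Section 5 with beta processes.

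## 2. The posterior distribution.

### 2.1. *Preliminaries and assumptions.*

Let $H_\theta$ be a distribution on $(0,\infty)$ with density $h_\theta$, survival function $S_\theta$ and hazard $\lambda_\theta$. The lifetimes $X_i$ are i.i.d. from $H_{\theta_0}$. A subscript $0$ denotes evaluation at $\theta_0$, and a dot denotes the gradient in $\theta$ at $\theta_0$. Put $s=\dot\lambda/\lambda_0$.

The censoring times $C_i$ are i.i.d. and independent of the lifetimes. We assume throughout that

$$0<C_i\le\tau,\qquad P(C_i=\tau)>0,$$

so that $\tau$ is the end of follow-up. We observe $Z_i=\min(X_i,C_i)$ and $\delta_i=1\{X_i\le C_i\}$. Integrals in $t$ are over $[0,\tau]$ unless indicated otherwise, and $\|\cdot\|$ is the supremum norm on this interval. Define

$$\bar G(t)=P(C_i\ge t),\qquad y=S_0\bar G,\qquad y_n(t)=n^{-1}\#\{i:Z_i\ge t\},$$

$$N_n(t)=n^{-1}\#\{i:Z_i\le t,\ \delta_i=1\},\qquad m_n(t)=N_n(t)-\int_0^t y_n\lambda_0.$$

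The following regularity conditions are always in force.

**(A1)** $\Theta\subset R^p$ is convex and either open or compact, $\theta_0$ is an interior point, and the probability measure $\nu$ has a continuous positive density on $\Theta$.

**(A2)** For $t\in(0,\tau]$, $\lambda_\theta(t)$ is positive and twice continuously differentiable in $\theta$. On each compact $K\subset\Theta$, $\log\lambda_\theta(t)$ and its first two $\theta$-derivatives are bounded in absolute value by a function $\Psi(t)\ge1$ with $\int\Psi^2\sup_K\lambda_\theta\,dt<\infty$.

**(A3)** If $\lambda_\theta=\lambda_0$ a.e. on $(0,\tau]$, then $\theta=\theta_0$. The matrix $\int ss'\lambda_0\,dt$ is nonsingular.

Sections 3 and 4 use two more conditions.

**(A4)** For every $L$ there is a compact $K\subset\Theta$ such that $\sup_{\theta\notin K}n^{-1}\sum\delta_i\log h_\theta(Z_i)\le-L$ with probability tending to 1.

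**(A5)** There is a vector $v$ with $v'\dot H(t)>0$ for all $t\in(0,\tau]$.

Condition (A5) holds if the family has a scale parameter, and (A4) is vacuous if $\Theta$ is compact. The full exponential, Weibull, gamma and lognormal families satisfy (A2)–(A5). For these, (A4) holds because the sum is concave in a suitable parametrization and its expectation tends to $-\infty$ at the boundary.

We use standard facts from Andersen, Borgan, Gill and Keiding (1993). We have $\|y_n-y\|=O_P(n^{-1/2})$, and $\sqrt n\,m_n$ converges weakly to a continuous Gaussian martingale with variance function $\int_0^ty\lambda_0$. It follows that, for random integrands $g$ whose supremum and total variation are $O_P(1)$,

$$\sup_t\Big|\int_0^tg\,dm_n\Big|=O_P(n^{-1/2}),\quad\text{and this is }o_P(n^{-1/2})\text{ if also }\|g\|=o_P(1).\tag{2.1}$$

The first statement is integration by parts. For the second, approximate $\sqrt n\,m_n$ by its linear interpolant on a fixed fine partition, and integrate the remainder by parts. Both arguments are pathwise, so they apply uniformly to families of integrands.

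It is convenient to embed (1.1) in a larger class. Given $\theta$, let the cumulative hazard of $F$ be a beta process with mean hazard $\lambda_\theta$ and concentration function $Mc_\theta(t)$ [Hjort (1990)]. The choice $c_\theta=S_\theta$ gives (1.1). We assume the following, which for $c_\theta=S_\theta$ is a consequence of (A2).

**(C)** The function $c_\theta(t)$ is positive. It and its first two $\theta$-derivatives are continuous on $\Theta\times[0,\tau]$. The total variations in $t$ of $c_\theta$ and $\nabla c_\theta$ are bounded on compact subsets of $\Theta$.

Write $S=1-F$. Hjort proved that, given $\theta$ and the data, the cumulative hazard again has independent increments. He also obtained the conditional mean of $S$, which for distinct death times is

$$\bar S(t)=\exp\Big\{-\int_0^t\frac{Mc_\theta\lambda_\theta}{Mc_\theta+ny_n}\Big\}\prod_{Z_i\le t,\ \delta_i=1}\Big(1-\frac1{Mc_\theta(Z_i)+ny_n(Z_i)}\Big).\tag{2.2}$$

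We write $\Pi_M$ for the joint posterior of $(\theta,S)$, $E_M$ for expectation under it, and $\hat S_M=E_MS$. Put

$$w=\frac M{M+n},\qquad a_\theta=c_\theta\lambda_\theta,\qquad d_w(c,u)=wc+(1-w)u,\qquad q_w(c,u)=\frac{wc}{d_w(c,u)}.$$

Below, $K$ is a compact convex subset of $\Theta$ with $\theta_0$ in its interior. *All $O_P$ and $o_P$ terms are uniform in $w$, in $\theta\in K$ and in $t$.* The symbols $\lesssim$ and $\asymp$ hide constants that are free of these variables and of $n$. We work on the event $y_n(\tau)\ge y(\tau)/2$, whose probability tends to 1. On this event $d_w(c_\theta,y_n)$ is bounded away from $0$.

### 2.2. *The posterior distribution of $\theta$.*

Arrange the observations in decreasing order, and let $j_i$ be the number that precede observation $i$. Almost surely no death time is tied with another observation. Hence the predecessors of observation $i$ are all at risk throughout $[0,Z_i]$, and none of them dies there. By (2.2), its predictive hazard given its predecessors and $\theta$ is

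$$\frac{Mc_\theta\lambda_\theta}{Mc_\theta+j_i}=\lambda_\theta\,q_w(c_\theta,j_i/n).$$

The log likelihood of $\theta$ is therefore

$$\sum_{\delta_i=1}\log\{\lambda_\theta\,q_w(c_\theta,y_n-1/n)\}(Z_i)-\int\lambda_\theta\sum_{j=0}^{ny_n-1}q_w(c_\theta,j/n)\,dt.\tag{2.3}$$

Apart from a term free of $\theta$, this equals $n\ell_n(w,\theta)+\rho_n(w,\theta)$, where

$$\ell_n(w,\theta)=\int\log\frac{a_\theta}{d_w(c_\theta,y_n)}\,dN_n-\int\lambda_\theta\int_0^{y_n}q_w(c_\theta,u)\,du\,dt\tag{2.4}$$

and both $\rho_n$ and $\nabla\rho_n$ are $O_P(1)$. Indeed, replacing $y_n-1/n$ by $y_n$ changes each term of the first sum, and its gradient, by $O(1/n)$. In the second sum, $q_w$ is monotone in $u$ with values in $[0,1]$, and $c\,\partial_cq_w=q_w(1-q_w)$. Thus the Riemann sums involved are of functions with uniformly bounded variation.

For $0\le w\le1$, let $\ell(w,\theta)$ be (2.4) with $y$ in place of $y_n$ and $y\lambda_0\,dt$ in place of $dN_n$. Note that $n\ell_n(1,\cdot)$ is the ordinary parametric log likelihood. Let

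$$\Theta(w,\varepsilon)=\{\theta:\ell(w,\theta)\ge\sup\ell(w,\cdot)-\varepsilon\},\qquad\Theta(w)=\Theta(w,0).$$

**LEMMA 1.** (i) *The function $\ell_n$ and its first two $\theta$-derivatives converge in probability to those of $\ell$, uniformly on $[0,1]\times K$. The limits are continuous.*

(ii) *We have $\nabla\ell_n(w,\theta_0)=U(w)+O_P(n^{-1/2})$, where*

$$U(w)=\nabla\ell(w,\theta_0)=\int\frac{\dot a}{c_0}\int_0^{y}\{1-q_w(c_0,u)\}\,du\,dt.\tag{2.5}$$

(iii) *If $\Theta=K$ and $\varepsilon>0$, then with probability tending to 1, $\Pi_M\{\theta\notin\Theta(w,\varepsilon)\}\le e^{-n\varepsilon/4}$ for all $M$.*

**PROOF.** Replacing $y_n$ by $y$ changes (2.4) and its derivatives by $O(\|y_n-y\|)$. Part (i) then follows from the uniform law of large numbers for continuously parametrized functions with an integrable envelope.

For (ii), put $\gamma=\dot c/c_0$ and $q(u)=q_w(c_0,u)$. Differentiation gives

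$$\nabla\ell_n(w,\theta_0)=\int[s+\{1-q(y_n)\}\gamma]\,dN_n-\int\lambda_0\int_0^{y_n}[sq+\gamma q(1-q)]\,du\,dt.$$

Now $\partial_u[u(1-q)]=(1-q)+q(1-q)$ and $\lambda_0(s+\gamma)=\dot a/c_0$. Substituting $dN_n=dm_n+y_n\lambda_0\,dt$, we obtain

$$\nabla\ell_n(w,\theta_0)=\int[s+\{1-q(y_n)\}\gamma]\,dm_n+\int\frac{\dot a}{c_0}\int_0^{y_n}(1-q)\,du\,dt.\tag{2.6}$$

The first term is $O_P(n^{-1/2})$, by the central limit theorem for $\int s\,dm_n$ and by (2.1) for the rest. The second is $U(w)+O(\|y_n-y\|)$.

For (iii), uniform continuity gives a radius, free of $w$, such that the ball of that radius in $K$ around a maximizer lies in $\Theta(w,\varepsilon/2)$. The $\nu$-measure of such balls is bounded below. Use (i) to compare the likelihood on this ball with the likelihood off $\Theta(w,\varepsilon)$. □

### 2.3. *The posterior distribution of $S$ given $\theta$.*

For $w>0$ define

$$B(w,\theta)(t)=\frac{S_0(t)}w\Big[\exp\Big\{-\int_0^tq_w(c_\theta,y)(\lambda_\theta-\lambda_0)\Big\}-1\Big],$$

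and define $B(0,\theta)$ by continuity. The map $B:[0,1]\times K\to C[0,\tau]$ is continuous, and it is Lipschitz in $\theta$ uniformly in $w$.

**LEMMA 2.** *With $q_n=q_w(c_\theta,y_n)$,*

$$\log\frac{\bar S(t)}{S_0(t)}=-\int_0^tq_n(\lambda_\theta-\lambda_0)-\int_0^t\frac{1-q_n}{y_n}\,dm_n+O_P(n^{-1}).\tag{2.7}$$

*Moreover,*

$$E_M\big(\|S-S_0-wB(w,\theta)\|^2\mid\theta\big)=O_P(n^{-1}).\tag{2.8}$$

**PROOF.** We have $(Mc_\theta+ny_n)^{-1}=(1-q_n)/(ny_n)$. Taking logarithms in (2.2) and substituting $dN_n=dm_n+y_n\lambda_0\,dt$ gives (2.7). By (2.1), $\bar S=S_0+wB+O_P(n^{-1/2})$.

Given $\theta$ and the data, $S/\bar S$ is a martingale in $t$, by independence of increments. Also $E_M(S(\tau)^2\mid\theta)=\bar S(\tau)\bar S^+(\tau)$, where $\bar S^+$ is (2.2) with one more observation censored at $\tau$. That observation replaces $ny_n$ by $ny_n+1$, so $\bar S^+(\tau)/\bar S(\tau)=1+O_P(n^{-1})$. Doob's inequality now gives (2.8). □

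The *mesh* of a grid $0<t_1<\dots<t_k\le\tau$ is the largest gap in the sequence $0,t_1,\dots,t_k,\tau$.

**LEMMA 3.** *On $[0,1]\times K$ we have $\|B(w,\theta)\|\asymp|\theta-\theta_0|$. For every grid of sufficiently small mesh,*

$$\max_j|B(w,\theta)(t_j)|\asymp|\theta-\theta_0|.\tag{2.9}$$

**PROOF.** Up to positive factors bounded above and below, $-B(w,\theta)(t)/|\theta-\theta_0|$ equals

$$\int_0^t\frac{c_\theta}{d_w(c_\theta,y)}\,\frac{\lambda_\theta-\lambda_0}{|\theta-\theta_0|}.$$

By (A2) these functions of $t$ are uniformly bounded and equicontinuous. A limit point either has the same form with $\theta\ne\theta_0$, or has $e'\dot\lambda$ as its last factor for some unit vector $e$. By (A3), no limit point is the zero function. The norms are thus bounded away from $0$, and equicontinuity gives (2.9). □

## 3. The exact rate for mixtures of Dirichlets.

### 3.1. *The general case.*

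In this section and the next the prior is (1.1), so that $c_\theta=S_\theta$ and $a_\theta=h_\theta$.

If $\ell(w,\cdot)$ has several maximizers, their biases could conceivably cancel in the posterior mean. The following condition rules this out. It is not needed for statements about the posterior distribution itself.

**(B)** $\Theta(0)$ is a single point $\theta_*$. For each $w\in(0,1)$, either $\Theta(w)$ is a single point, or every $\theta\in\Theta(w)$ satisfies $\lambda_\theta>\lambda_0$ on $(0,\tau]$.

**THEOREM 1.** *Assume* (A1)–(A5), *and put $r_n(M)=Mn/(M+n)^2$. There are constants $0<\beta_1<\beta_2$ such that, for every sequence $L_n\to\infty$,*

$$\inf_{M>0}\Pi_M\Big\{\beta_1r_n(M)-\frac{L_n}{\sqrt n}\le\|S-S_0\|\le\beta_2r_n(M)+\frac{L_n}{\sqrt n}\Big\}\to1\tag{3.1}$$

*in probability. If* (B) *also holds, the constants can be chosen so that, uniformly in $M$,*

$$\beta_1r_n(M)-O_P(n^{-1/2})\le\|\hat S_M-S_0\|\le\beta_2r_n(M)+O_P(n^{-1/2}).\tag{3.2}$$

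*The bounds* (3.2) *also hold, with other constants, for the maximum over any grid that satisfies* (2.9).

**PROOF.** Note that $r_n(M)=w(1-w)$.

*Reduction to a compact set.* On $[0,Z_i]$, the predictive survival function of observation $i$ is $(MS_\theta+j_i)/(M+j_i)$. The likelihood of $\theta$ is therefore proportional to

$$\prod_{\delta_i=1}h_\theta(Z_i)\prod_{\delta_i=0}\{MS_\theta(Z_i)+j_i\}.\tag{3.3}$$

Let $\theta'$ range over a compact neighborhood of $\theta_0$. Each censored factor at an arbitrary $\theta$ is at most $1/S_{\theta'}(\tau)$ times its value at $\theta'$. Also, with probability tending to 1, $n^{-1}\sum\delta_i\log h_{\theta'}(Z_i)$ is bounded below by a constant.

By (A4), we can thus choose $K$ so that, with probability tending to 1, the likelihood at every $\theta\notin K$ is at most $e^{-n}$ times the likelihood at every such $\theta'$, for all $M$. The posterior mass off $K$ is then $O(e^{-n})$. Passing to the limit also shows that $\Theta(w)\subset K$. Since survival functions are bounded, we may take $\Theta=K$ from now on.

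*The score is biased.* For $0<x<1$ let $t_x=\sup\{t\le\tau:\bar G(t)>x\}$, which is positive. In (2.5), substitute $u=S_0x$ and interchange the integrals. This gives

$$U(w)=(1-w)\int_0^1\frac{x}{w+(1-w)x}\,\dot H(t_x)\,dx.\tag{3.4}$$

The fraction lies between $x$ and $1$. Hence, by (A5),

$$v'U(w)\asymp|U(w)|\asymp1-w,\qquad0\le w\le1.\tag{3.5}$$

*Values of $w$ near 1.* By (A3), $\ell(1,\theta)=\int y(\lambda_0\log\lambda_\theta-\lambda_\theta)\,dt$ has its unique maximum at $\theta_0$, and its Hessian there is negative definite. By continuity there are $w_1<1$, $\varepsilon>0$ and a closed ball $K_1\subset K$ around $\theta_0$ such that, for $w\ge w_1$, the set $\Theta(w,\varepsilon)$ lies in the interior of $K_1$ and the Hessian of $\ell(w,\cdot)$ is uniformly negative definite on $K_1$.

By Lemma 1(i), with probability tending to 1, $\ell_n(w,\cdot)$ has a maximizer $\hat\theta_w$ inside $K_1$, and its Hessian on $K_1$ lies between two fixed negative multiples of the identity. Thus $|\hat\theta_w-\theta_0|\asymp|\nabla\ell_n(w,\theta_0)|$. Lemma 1(ii) and (3.5) give

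$$(1-w)-O_P(n^{-1/2})\lesssim|\hat\theta_w-\theta_0|\lesssim(1-w)+O_P(n^{-1/2}).\tag{3.6}$$

On $K_1$, the posterior density lies, up to $O_P(1)$ factors, between two Gaussian densities with center $\hat\theta_w$ and variance of order $1/n$. Together with Lemma 1(iii), this yields

$$E_M|\theta-\hat\theta_w|^2=O_P(n^{-1}).\tag{3.7}$$

By (2.8) and the Lipschitz property of $B$, we get $E_M\|S-S_0-wB(w,\hat\theta_w)\|^2=O_P(n^{-1})$. Lemma 3 and (3.6) now give all the assertions for $w\ge w_1$.

*The remaining values of $w$.* For $w\le w_1$ we have $U(w)\ne0$, so $\theta_0\notin\Theta(w)$. By compactness, for small $\varepsilon$ the sets $\Theta(w,\varepsilon)$, $0\le w\le w_1$, stay a fixed distance from $\theta_0$. On these sets $|\theta-\theta_0|\asymp1\asymp1-w$. Lemma 1(iii), (2.8) and Lemma 3 give (3.1) and the upper bound in (3.2).

For the lower bound in (3.2), fix a grid that satisfies (2.9). We have $\hat S_M-S_0=wE_MB(w,\theta)+O_P(n^{-1/2})$. It therefore suffices to show that, for small $\varepsilon$,

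$$\max_j\Big|\int B(w,\theta)(t_j)\,\pi(d\theta)\Big|$$

is bounded away from $0$ over $w\le w_1$ and probability measures $\pi$ on $\Theta(w,\varepsilon)$. If not, weak compactness gives a $w\le w_1$ and a $\pi$ on $\Theta(w)$ for which the integral vanishes on the grid. If $\Theta(w)$ is a single point, this contradicts (2.9). In the other case of (B), $B(w,\theta)(t_1)<0$ throughout $\Theta(w)$, which is again a contradiction. □

### 3.2. *Illustration with the exponential family.*

The next result includes the exponential family with a gamma prior, as used by Doss (1994).

**PROPOSITION 1.** *Let $\lambda_\theta\equiv\theta$, with $\Theta=(0,\infty)$ or a compact subinterval, and assume* (A1). *Then* (B) *holds, and every grid satisfies* (2.9). *If $n^{1/2}\ll M_n\ll n^{3/2}$, then for each $t\in(0,\tau]$,*

$$\Pi_{M_n}\{F(t)>H_{\theta_0}(t)\}\to1\quad\text{in probability}.$$

*In particular, the coverage of a central posterior interval for $F(t)$, at any fixed level, tends to $0$.*

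**PROOF.** Up to a constant, $\ell(0,\theta)=\int y\lambda_0\log h_\theta\,dt$, which is strictly concave. So $\Theta(0)$ is a single point.

The ratio of (3.3) to the parametric likelihood is $\prod_{\delta_i=0}(M+j_ie^{\theta Z_i})$, which is nondecreasing in $\theta$. Hence $\ell(w,\cdot)-\ell(1,\cdot)$ is nondecreasing, and $\ell(w,\theta)<\ell(w,\theta_0)$ for $\theta<\theta_0$. Since $U(w)>0$ for $w<1$, we get $\Theta(w)\subset(\theta_0,\infty)$ for such $w$. This proves (B).

For each $t>0$, the ratio $-B(w,\theta)(t)/(\theta-\theta_0)$ is bounded above and below by positive constants. This proves (2.9).

Finally, $U(w)>0$ and $\Theta(w)\subset(\theta_0,\infty)$ fix the sign of $\theta-\theta_0$ in the two ranges of $w$ in the preceding proof. When $w(1-w)\gg n^{-1/2}$, that proof gives $\theta-\theta_0\gtrsim1-w$ with posterior probability tending to 1. Now apply (2.8). □

**REMARKS.**

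1. The bias need not be small. Take $\theta_0=1$, $C_i\equiv\tau=\log2$ and $M=n$. By (3.3), the limiting score equation is
$$\frac1{2\theta}-\frac{1-\log2}2-(\log2)\,2^{-\theta}\log(1+2^{\theta-1})=0.$$
Numerically, its root is about $1.32$. The posterior of $F(\tau)$ settles at about $0.55$, while the true value is $0.5$.

2. For $n=211$ we have $n^{1/2}\approx15$ and $n^{3/2}\approx3065$, so two of the three precisions tried by Doss fall between these numbers. Theorem 1 concerns orders of magnitude, however, and we draw no conclusion about his data.

## 4. A lower bound for data-dependent precisions.

Fix a grid $t_1,\dots,t_k$ and a positive definite $k\times k$ matrix $Q$. Identify functions with their vectors of grid values, and put $|x|_Q^2=x'Qx$. For a bounded measurable $f$, let $P_{n,f}$ be the law of the data when the hazard is $\lambda_0(1+f/\sqrt n)$, and let $S_{n,f}$ be the corresponding survival function. The local asymptotic risk of an estimator $\tilde S_n$ is

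$$\mathcal R(f)=\sup_{L>0}\ \limsup_{n\to\infty}\ E_{n,f}\min\{L,\ n|\tilde S_n-S_{n,f}|_Q^2\}.$$

For the Kaplan–Meier estimator $\hat S_{\rm KM}$, this risk equals $\operatorname{tr}(Q\Sigma)$ for every $f$, where

$$\Sigma_{ij}=S_0(t_i)S_0(t_j)\int_0^{t_i\wedge t_j}\lambda_0/y.$$

**THEOREM 2.** *Assume* (A1)–(A5) *and* (B). *Let the grid have $k\ge3p+1$ points and satisfy* (2.9). *There is a $\beta>0$ with the following property. Let $\hat M_n\in(0,\infty)$ be any statistics, let $\mathcal R$ be the risk of $\hat S_{\hat M_n}$, and put*

$$\Gamma=\operatorname{tr}(Q\Sigma)-\mathcal R(0),\qquad\Delta=\sup_f\mathcal R(f)-\operatorname{tr}(Q\Sigma).$$

*If $\Gamma>0$, then $\Delta\ge\beta\,\Gamma^{4p+4}$.*

The rule $\hat M_n$ is allowed to use knowledge of $\theta_0$, $\bar G$ and $Q$. For the exponential family, the theorem applies to any four or more time points.

On the scale $n^{-1/2}$, we shall see that the estimator is confined to a line through the Kaplan–Meier estimator or to the tangent space of the model. The next lemma shows that switching between the two cannot give a uniform improvement. Its proof uses Blyth's (1951) method, with a prior that has three different scales. The inadmissibility of ordinary preliminary-test estimators is due to Sclove, Morris and Radhakrishnan (1972).

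**LEMMA 4.** *Let $W\sim N_k(h,\Sigma)$ with $\Sigma$ nonsingular and $k\ge3p+1$. Fix a vector $b\ne0$ and a subspace $\mathcal T$ of dimension at most $p$. Let $D$ be a possibly randomized estimator with $D\in(W+Rb)\cup\mathcal T$ almost surely. If $0<\Delta\le1$ and $E_h|D-h|^2\le\operatorname{tr}\Sigma+\Delta$ for all $h$, then*

$$E_0|D-W|^2\lesssim\Delta^{1/(2p+2)},$$

*with a constant that does not depend on $D$ or $\Delta$.*

**PROOF.** Take $|b|=1$ and put $r=p+1$. Choose an $r$-dimensional subspace that contains $\mathcal T$ and $\Sigma b$. Use orthonormal coordinates $x=(x_1,x_2,x_3)\in R\times R^p\times R^{k-r}$ in which $x_1$ is along $\Sigma b$ and this subspace is $\{x_3=0\}$.

Let $\sigma$ be the largest eigenvalue of $\Sigma$, and let $\omega=\min\{1,1/(8\sigma)\}$. For $0<\varepsilon\le\omega$ put

$$\Omega=\operatorname{diag}(\varepsilon^r,\ \varepsilon I,\ \omega I),\qquad\varphi(x)=e^{-x'\Omega x/2}.$$

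Then $\Omega<\Sigma^{-1}$ and $\int\varphi\asymp\varepsilon^{1/2-r}$. Under the prior $h\sim N(0,\Omega^{-1}-\Sigma)$, the vector $W$ has density proportional to $\varphi$, and $W-E(h\mid W)=\Sigma\Omega W$. With $g=D-W$, averaging the risk bound over this prior gives

$$\int E\big(|g|^2+2g'\Sigma\Omega x\mid W=x\big)\varphi(x)\,dx\le\Delta\int\varphi.\tag{4.1}$$

Suppose first that $g\in Rb$. Since $b'\Sigma\Omega x=|\Sigma b|\,\varepsilon^rx_1$,

$$|g|^2+2g'\Sigma\Omega x\ge\tfrac12|g|^2-2\sigma^2\varepsilon^{2r}x_1^2.\tag{4.2}$$

The subtracted term satisfies $\int\varepsilon^{2r}x_1^2\varphi\asymp\varepsilon^{1/2}$.

Suppose next that $D\in\mathcal T$, so that $|g|\ge|x_3|$. Let $z=|(\varepsilon^rx_1,\varepsilon x_2)|$. Then $|\Sigma\Omega x|\le\sigma z+|g|/8$, and hence

$$|g|^2+2g'\Sigma\Omega x\ge\tfrac12|g|^2+|g|\big(\tfrac14|g|-2\sigma z\big)\ge\tfrac12|g|^2-4\sigma^2z^2\,1\{|x_3|\le8\sigma z\}.\tag{4.3}$$

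To bound the subtracted term, integrate first over $x_3$, and then use $z^2\le\varepsilon(\varepsilon^rx_1^2+\varepsilon|x_2|^2)$. This gives

$$\int z^2\,1\{|x_3|\le8\sigma z\}\,\varphi\lesssim\varepsilon^{(k-r+2)/2}\,\varepsilon^{1/2-r}=\varepsilon^{(k-3p)/2}\le\varepsilon^{1/2}.$$

Finally, $\varphi(x)\ge e^{-x'\Sigma^{-1}x/2}$. Combining this with (4.1)–(4.3), we obtain

$$E_0|g|^2\lesssim\int E(|g|^2\mid W=x)\varphi(x)\,dx\lesssim\Delta\varepsilon^{1/2-r}+\varepsilon^{1/2}.$$

Take $\varepsilon=\omega\Delta^{1/r}$. □

**PROOF OF THEOREM 2.** Put $D_n=\sqrt n(\hat S_{\hat M_n}-S_0)$, $W_n=\sqrt n(\hat S_{\rm KM}-S_0)$ and $\hat w=\hat M_n/(\hat M_n+n)$. We first work under $P_{n,0}$. Since $\mathcal R(0)<\infty$, the sequence $D_n$ is tight. The grid version of (3.2) then forces $\hat w(1-\hat w)=O_P(n^{-1/2})$.

On the event $\hat w\le1/2$ we have $\hat w=O_P(n^{-1/2})$. By Lemma 1(iii) and (B), the posterior of $\theta$ concentrates at $\theta_*$. The supremum and variation of $q_n$ are $O(\hat w)$, and (2.7) with $w=0$ is the expansion of $\hat S_{\rm KM}$. Hence

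$$D_n=W_n+\sqrt n\,\hat w\,b+o_P(1),\qquad b=B(0,\theta_*).$$

Here $b\ne0$ by (2.9), because $\theta_*\ne\theta_0$.

On the event $\hat w>1/2$ we have $1-\hat w=O_P(n^{-1/2})$. By (3.6) and (3.7), $E_{\hat M_n}|\theta-\theta_0|^2=O_P(n^{-1})$. The supremum and variation of $1-q_n$ are $O(1-\hat w)$, so (2.7) gives

$$D_n=\sqrt n\,\dot S'E_{\hat M_n}(\theta-\theta_0)+o_P(1).$$

The leading term lies in $\mathcal T=\{(\dot S(t_j)'u)_{j\le k}:u\in R^p\}$.

Along a subsequence, therefore, $(W_n,D_n)$ converges weakly to a pair $(W,D)$ with $W\sim N(0,\Sigma)$ and $D\in(W+Rb)\cup\mathcal T$ almost surely.

For $\eta\in R^k$ take $f=-\sum_j\eta_jS_0(t_j)1_{[0,t_j]}/y$. Then $\sqrt n(S_{n,f}-S_0)\to h=\Sigma\eta$ on the grid, and

$$\log\frac{dP_{n,f}}{dP_{n,0}}=\sqrt n\int f\,dm_n-\tfrac12\int f^2y\lambda_0\,dt+o_P(1)=\eta'W_n-\tfrac12\eta'\Sigma\eta+o_P(1).$$

By Le Cam's third lemma, the pair also converges under $P_{n,f}$. In the limit $W\sim N(h,\Sigma)$, and the conditional law of $D$ given $W$ is unchanged. Thus

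$$E_h|D-h|_Q^2\le\operatorname{tr}(Q\Sigma)+\Delta\quad\text{for all }h,\qquad E_0|D|_Q^2\le\operatorname{tr}(Q\Sigma)-\Gamma.$$

By the Cauchy–Schwarz inequality, the second relation implies $\Gamma^2\le4\operatorname{tr}(Q\Sigma)\,E_0|D-W|_Q^2$.

If $0<\Delta\le1$, multiply all vectors by $Q^{1/2}$ and apply Lemma 4. This gives $\Gamma^2\lesssim\Delta^{1/(2p+2)}$, as required. If $\Delta\le0$, the same bound would hold with every number in $(0,1]$ in place of $\Delta$, contradicting $\Gamma>0$. If $\Delta>1$, the conclusion holds for small $\beta$ because $\Gamma\le\operatorname{tr}(Q\Sigma)$. □

## 5. Mixtures of beta processes without the bias.

We return to a general concentration function $Mc_\theta$. Formula (2.5) shows that the bias comes from the dependence of $a_\theta=c_\theta\lambda_\theta$ on $\theta$. The beta process has Lévy density $Ma_\theta(t)x^{-1}(1-x)^{Mc_\theta(t)-1}$, so $a_\theta$ governs the rate of its small jumps.

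The idea of letting $\theta$ act on the sizes of the jumps, rather than on their rate, is present in a construction of Hjort [(2003), Section 10.3]. It has a parametric counterpart in the robustness of the negative binomial likelihood with fixed shape [Gourieroux, Monfort and Trognon (1984)]. The next theorem shows that this feature is necessary in our class, and that it suffices uniformly in $M$. Part (c) uses the classical calculation of Stein (1981); see Hansen (2016) for its use with local asymptotic risk.

**THEOREM 3.** *Assume* (A1)–(A3) *and* (C), *with $\Theta$ compact.*

(a) *Suppose that $\dot a\ne0$ on a subset of $(0,\tau]$ of positive measure, and that $M_n/n$ has a limit in $(0,\infty)$. Then there are a two-point censoring distribution and an $\varepsilon>0$ for which $\Pi_{M_n}\{\|S-S_0\|>\varepsilon\}\to1$ in probability.*

(b) *Suppose that $a_\theta=a$ does not depend on $\theta$. Then, for every censoring distribution as in Section 2.1,*

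$$\sup_{M>0}E_M\|S-S_0\|^2=O_P(n^{-1}).$$

*If $M_n/n$ has a limit in $(0,\infty)$, then $\sqrt n(\hat S_{M_n}-S_0)(t)$ is asymptotically normal with mean $0$ for each $t\in(0,\tau]$. Its asymptotic variance lies between those of the parametric maximum likelihood estimator and the Kaplan–Meier estimator. It is strictly below the latter unless these two coincide.*

(c) *Suppose that $a_\theta=y\lambda_0$ for all $\theta$, that $k\ge p+3$ and that $Q=\Sigma^{-1}$. Then there are statistics $\hat M_n$ for which $\hat S_{\hat M_n}$ has $\mathcal R(f)<\operatorname{tr}(Q\Sigma)$ for every $f$.*

**PROOF.** (a) Let $w\in(0,1)$ be the limit of $M_n/(M_n+n)$. Let $C_i$ equal $z$ or $\tau$, each with probability $1/2$. As a function of $z\in(0,\tau)$, (2.5) is absolutely continuous, with derivative

$$\frac{\dot a(z)}{c_0(z)}\int_{S_0(z)/2}^{S_0(z)}\{1-q_w(c_0(z),u)\}\,du.$$

This derivative is not zero a.e., so $U(w)\ne0$ for some $z$. For that $z$ we have $\theta_0\notin\Theta(w)$. Lemma 1(iii), (2.8) and Lemma 3 give the result.

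(b) Up to a term free of $\theta$,

$$\ell_n(w,\theta)=-\int\log d_w(c_\theta,y_n)\,dm_n+\int\phi_t(c_\theta(t))\,dt,$$

where

$$\phi_t(c)=-y_n\lambda_0\log d_w(c,y_n)-\int_0^{y_n}\frac{aw}{d_w(c,u)}\,du.$$

Using $a=c_0\lambda_0$, we find

$$\phi_t'(c)=\frac{w\,y_n\lambda_0\,(c_0-c)}{c\,d_w(c,y_n)}.\tag{5.1}$$

It follows from (5.1), (A3) and compactness that

$$\int\{\phi_t(c_0)-\phi_t(c_\theta)\}\,dt\asymp w\int\lambda_0(c_\theta-c_0)^2\,dt\asymp w|\theta-\theta_0|^2.$$

By (2.1), the gradient of the $dm_n$ term is $wO_P(n^{-1/2})$. Put $x=\sqrt{nw}\,|\theta-\theta_0|$. For some positive constants $\beta_3$ and $\beta_4$,

$$-\beta_3x^2-O_P(1)x\le n\{\ell_n(w,\theta)-\ell_n(w,\theta_0)\}\le-\beta_4x^2+O_P(1)x.\tag{5.2}$$

Integrating these bounds when $nw\ge1$, and using compactness when $nw<1$, we get

$$nw\,E_M|\theta-\theta_0|^2=O_P(1).\tag{5.3}$$

The first assertion now follows from (2.8) and Lemma 3.

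For the limit law, put $\langle f,g\rangle=\int fg\,y\lambda_0\,dt$, $q=q_w(c_0,y)$ and $J=\langle qs,s'\rangle$. Since $\dot c/c_0=-s$, (2.6) and (2.1) give $\nabla\ell_n(w,\theta_0)=\int qs\,dm_n+o_P(n^{-1/2})$. By (5.1), the Hessian of $\ell(w,\cdot)$ at $\theta_0$ is $-J$.

Fix $\varepsilon>0$ and let $w\ge\varepsilon$. Expand the log posterior density to second order in $\sqrt n(\theta-\theta_0)$, using Lemma 1(i) on compact sets and (5.2) for the tails. Since $\nabla\rho_n=O_P(1)$, this gives

$$E_M(\theta-\theta_0)=J^{-1}\int qs\,dm_n+o_P(n^{-1/2}).$$

Substitute this in (2.7). With $f_t=1_{[0,t]}/y$, we obtain

$$\sqrt n(\hat S_M-S_0)(t)=-S_0(t)\sqrt n\int A_wf_t\,dm_n+o_P(1),\tag{5.4}$$

where

$$A_wf=(1-q)f+qs'J^{-1}\langle qs,f\rangle.$$

For $w<\varepsilon$, (2.1), (2.7) and (5.3) show that both sides of (5.4) differ from $-S_0(t)\sqrt n\int f_t\,dm_n$ by $\sqrt\varepsilon\,O_P(1)+o_P(1)$. Since $\varepsilon$ is arbitrary, (5.4) holds uniformly in $w\in(0,1)$.

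Let $P$ and $P_q$ be the orthogonal projections onto the spans of the components of $s$ and of $q^{1/2}s$. The Kaplan–Meier and maximum likelihood estimators have the expansion (5.4) with $I$ and $P$, respectively, in place of $A_w$. Now

$$A_w=I-q^{1/2}(I-P_q)\,q^{1/2}.$$

This operator is self-adjoint, satisfies $0\le A_w\le I$, and fixes exactly the range of $P$. Hence

$$\langle Pf,Pf\rangle\le\langle A_wf,A_wf\rangle\le\langle f,f\rangle,$$

with equality on the right only if $f=Pf$. Taking $f=f_t$ proves (b).

(c) Here $c_0=y$, so $q\equiv w$ and $A_w=(1-w)I+wP$. Let $\hat\theta$ be the maximum likelihood estimator, and put

$$V_n=\sqrt n(\hat S_{\rm KM}-S_{\hat\theta}),\qquad\kappa=k-p-2,\qquad\hat M_n=n\kappa/|V_n|_Q^2,$$

with $\hat M_n=n$ if $V_n=0$. By (5.4) and contiguity, $\sqrt n(\hat S_{\hat M_n}-S_{n,f})$ converges under $P_{n,f}$ to $\xi-w(V)V$, where $w(V)=\kappa/(\kappa+|V|_Q^2)$.

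The pair $(\xi,V)$ is jointly normal with $\xi\sim N(0,\Sigma)$. Also $\operatorname{Cov}(\xi,V)=\operatorname{Cov}(V)=\Xi$, where $\Sigma-\Xi$ is nonnegative definite of rank at most $p$. Thus the eigenvalues of $Q\Xi$ lie in $[0,1]$ and sum to at least $k-p$. Gaussian integration by parts gives

$$E\{w(V)\,\xi'QV\}=E\Big\{w(V)\operatorname{tr}(Q\Xi)-\frac{2\kappa\,V'Q\Xi QV}{(\kappa+|V|_Q^2)^2}\Big\}\ge\kappa\,Ew(V).$$

Since $w(V)^2|V|_Q^2\le\kappa\,w(V)$, we conclude that $\mathcal R(f)\le\operatorname{tr}(Q\Sigma)-\kappa\,Ew(V)$. □

**REMARKS.**

1. For the exponential family, part (b) applies with concentration function $M/\theta$. The Dirichlet prior uses $Me^{-\theta t}$.

2. Doss (1994) also allows the total mass to depend on $\theta$. A total mass $Mg(\theta)$, with $g$ smooth and positive, gives $a_\theta=g(\theta)h_\theta$. For the exponential family, $\dot a$ then vanishes at no more than one point. By part (a), no such $g$ removes the bias for all censoring distributions.

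3. The prior and the rule in part (c) use $\theta_0$ and $\bar G$, as the rules in Theorem 2 are allowed to do. For the exponential family on a compact interval, with $\bar G$ continuous on $[0,\tau]$, $k\ge4$ and $Q=\Sigma^{-1}$, both results apply. Domination of the Kaplan–Meier estimator is then possible with a mixture of beta processes and impossible with (1.1).

4. We do not know whether the exponent $4p+4$ is sharp. We have not verified (B) for the two-parameter Weibull, gamma and lognormal families. For those families (3.1) is proved outright, while (3.2) and Theorem 2 are conditional on (B).
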